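\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\ave}{ave}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\overline{\mathcal{I}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[The price of not smoothing]{The price of not smoothing in large panels
with cross-sectional and temporal dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The frequency domain cluster estimator of Hidalgo and Schafgans (2021)
estimates the long-run variance in a panel regression with $n$ units and $T$
periods without smoothing. We ask how much accuracy is given up by not
smoothing. The estimator converges at the rate $T^{-1/2}$, and we show that no
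estimator that treats the Fourier frequencies symmetrically is faster. The
minimax rate, however, is the square of this one. For Gaussian panels with
$n\geq T$, unknown well-conditioned cross-sectional covariance matrices and
unknown unit-specific filters, invertible up to a bounded delay, we construct
an estimator with error $T^{-1}$. This could not be improved if all $2n$
filters were known. The estimator needs no ordering of the units, and its
bandwidth does not depend on the dynamics. For general linear processes,
which may be non-Gaussian and strongly dependent across units, we also find
the minimax rate. When the effective number of units is large, it is the
square of the best HAC rate.
\end{abstract}
\maketitle

\section{\textbf{INTRODUCTION}}

Standard errors in a panel regression should allow for dependence over time
and across units, and the form of either is rarely known. Their accuracy
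depends on what can be assumed. If the $n$ units are independent, clustering
by unit estimates the variance at the rate $n^{-1/2}$, see Hansen (2007). If a
distance between units is available, one can use the space-time kernel of Kim
and Sun (2013). With neither, the usual choice is the estimator of Driscoll
and Kraay (1998), which applies a HAC estimator to the cross-sectional sums of
the scores. It inherits the rates of Andrews (1991) and Politis (2011) for a
single series of length $T$, which are slower than $T^{-1/2}$ when
autocovariances decay polynomially.

Robinson (1998) observed that, when regressors and errors are independent, the
long-run variance is an integral of a product of spectra and can be estimated
from raw periodograms. Hidalgo and Schafgans (2021), henceforth HS, carried
this to panels in which every unit has its own dynamics and the
cross-sectional dependence has no known ordering. They cluster the scores by
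Fourier frequency, prove consistency and give two bootstrap schemes. Crump,
Gospodinov and Lopez Gaffney (2024) have since proposed a related jackknife in
a trigonometric basis.

We ask what is lost by not smoothing. In a single time series the loss is at
most a constant factor, because Robinson's estimator already has the
parametric rate $T^{-1/2}$. One might expect the same in a panel, since with
unordered dependence there seem to be only $T$ vector observations. We show
that the loss is much larger.

Our answer has three parts. First, we call an estimator \emph{unsmoothed} if
relabelling the Fourier frequencies does not change it. The HS estimator has
rate $T^{-1/2}$, and no unsmoothed estimator is faster, whatever the value of
$n$. Second, for general linear processes, adding products of regressors and
residuals at \emph{different} but nearby frequencies gives the rate
$(n_*T)^{-1/2}+T^{-4/5}$, where $n_*$ is an effective number of units. If the
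moving average coefficients decay like $k^{-a}$, the minimax rate is
$(n_*T)^{-1/2}+T^{-(4a-2)/(4a-1)}$. Third, in the model of HS each unit applies
its own scalar filter to contemporaneously correlated shocks. For a Gaussian
version of this model with $n\geq T$, we show that the minimax rate is
$T^{-1}$. Measured in degrees of freedom for the standard error, such a panel
is worth order $T^2$ observations, and an unsmoothed estimator uses order $T$
of them.

The closest results we know concern data that are independent over time. In
that case the long-run variance is a trace of a product of two covariance
matrices, and it is estimated by the panel-corrected formula of Beck and Katz
(1995). The rate $(nT)^{-1/2}+T^{-1}$ is then implicit in Li and Chen (2012)
and in the testing lower bound of Cai and Ma (2013); see also Kong and Valiant
(2017). We claim no novelty for that case. What is new is the effect of unknown
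temporal dependence, and the lower bound for unsmoothed estimators.

Several of our tools are borrowed. Unit-by-unit prewhitening goes back to Parks
(1967), recolouring to Andrews and Monahan (1992), and the factorization of a
smoothed periodogram to Bhansali (1974). For $n=1$ our lag window estimator is
a circular version of the weighted Eicker estimator discussed by P\"otscher
and Preinerstorfer (2018). The exponent in our second result is of the kind
found by Bickel and Ritov (1988) for quadratic functionals. The use of
independent pilot estimates, so that the bias is a product of two biases, is
as in Newey and Robins (2018).

Section 2 gives the conditions and the first two results, and Section 3 gives
the third. Section 4 contains an exact finite sample calculation, and Section
5 concludes. The theorems are proved in Appendix A from the lemmas of
Appendix B.

\section{\textbf{THE REGULARITY CONDITIONS AND MAIN RESULTS}}

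Consider the model with one regressor
\begin{equation}
y_{pt}=\beta x_{pt}+\eta_p+\alpha_t+u_{pt},\qquad p=1,\dots,n,\quad
t=1,\dots,T,
\end{equation}
where $n\geq6$ and $T\geq4$. Write $x_t,u_t,y_t$ for the $n\times1$ vectors at
date $t$. Let $M=I-n^{-1}\one\one'$ if the model has time effects and $M=I$ if
it does not. For a generic array $z$ and $\lambda_j=2\pi j/T$, put
\[
\J_z(j)=T^{-1/2}\sum_{t=1}^TMz_te^{-it\lambda_j}.
\]
Omitting $j=0$ removes the individual effects. The fixed effects estimator and
its residuals are
\[
\widehat\beta=\frac{\sum_{j=1}^{T-1}\J_x(j)^*\J_y(j)}
{\sum_{j=1}^{T-1}|\J_x(j)|^2},\qquad
\J_{\widehat u}=\J_y-\widehat\beta\J_x .
\]
Here $^*$ is the conjugate transpose and $|\cdot|$ is the Euclidean norm, which
for a matrix is the Frobenius norm. We write $|\cdot|_{\rm op}$ for the
operator norm.

Let $\Gamma_x(h)=E(Mx_{t+h}x_t'M)$ and
$f_x(\lambda)=\sum_h\Gamma_x(h)e^{-ih\lambda}$, and define $\Gamma_u$ and $f_u$
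in the same way. For Hermitian matrix functions put
\[
\langle F,G\rangle=\frac1{2\pi n}\int_0^{2\pi}\tr\{F(\lambda)G(\lambda)\}
\,d\lambda,\qquad \|F\|^2=\langle F,F\rangle .
\]
When $x$ and $u$ are independent, the long-run variance of the score
$n^{-1/2}x_t'Mu_t$ and the HS estimator of it are
\begin{equation}
\Phi=\langle f_x,f_u\rangle,\qquad
\breve\Phi=\frac1{nT}\sum_{j=1}^{T-1}|\J_x(j)^*\J_{\widehat u}(j)|^2 .
\end{equation}
We do not pass to a limit in $n$ in the definition of $\Phi$. In the following
conditions $K\geq4$ is a fixed constant.

\begin{description}
\item[Condition C1] \emph{$Mx_t=\sum_{k\geq0}C_k\chi_{t-k}$ and
$Mu_t=\sum_{k\geq0}D_k\xi_{t-k}$, where:}

(i) \emph{the vectors $\chi_t,\xi_t$ have arbitrary dimension, and all their
coordinates at all dates are independent, with mean zero, variance one and
fourth moment at most $K$;}

(ii) \emph{there are $n_*\in[1,n]$ and $c_k>0$ with $\sum_k(1+k)c_k\leq K$ such
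that each of the matrices $C_k/c_k$, $D_k/c_k$ and $D_l'C_k/(c_kc_l)$ has
Frobenius norm at most $n^{1/2}$ and operator norm at most $(n/n_*)^{1/2}$;}

(iii) \emph{$\tr\Gamma_x(0)\geq n/K$.}

\item[Condition C2] \emph{The arrays $x$ and $u$ are independent. Each has the
form $\sum_{k\geq0}d_k(p)\varepsilon_{p,t-k}$, with its own coefficients and
innovations, where:}

(i) \emph{the vectors $\varepsilon_t$ are iid $\mathcal N(0,\Sigma)$ and
$K^{-1}I\leq\Sigma\leq KI$;}

(ii) \emph{$\sum_k(1+k)\max_p|d_k(p)|\leq K$, and
$d_p(\zeta)=\sum_kd_k(p)\zeta^k$ satisfies $|d_p(\zeta)|\geq K^{-1}$ for
$|\zeta|=1$.}
\end{description}

Condition C1 does not require a separable covariance. It holds with $n_*=n$
when the coefficient matrices are bounded by $c_k$ in operator norm and (i) and
(iii) hold. For $n_*=1$ the restriction on operator norms is void, so that
strong cross-sectional dependence is permitted. The Frobenius bound on
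$D_l'C_k$ plays the role of Condition C3 of HS. We place it on the arrays
transformed by $M$, because these enter the score. We put
$g_h=\sum_kc_kc_{k+|h|}$, so that $\sum_h(1+|h|)g_h\leq K^2$. For $a>2$, let
$\mathcal Q_a$ be the class of laws satisfying C1 with a given $n_*$ and with
$c_k=c_0(1+k)^{-a}$, where $c_0\geq2$ is fixed and $K$ is large enough for
(ii).

Condition C2 is the model of HS with Gaussian innovations, well-conditioned
$\Sigma$ and spectra bounded away from zero. No sparsity or ordering is imposed
on $\Sigma$. It implies C1 with $n_*=n$ and a larger $K$. Let $\mathcal P$ be
the class of laws satisfying C2. Let $\mathcal P_\ell$ be the subclass in which
no $d_p$ has a zero in the unit disc, except for a zero of order at most $\ell$
at the origin. Thus in $\mathcal P_\ell$ each unit has an invertible filter and
may react to its shocks with a delay of up to $\ell$ periods.

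All $O_p$ statements are for $T\to\infty$, uniformly in $n$ and over the class
concerned. We say that $r$ is a \emph{lower bound} on a class if there is a
constant $c>0$, free of $n$, $n_*$ and $T$, such that every estimator
$\widehat\Phi$ satisfies $\Pr(|\widehat\Phi-\Phi|\geq cr)\geq1/4$ under some
law in the class.

It remains to say what smoothing is. Let
$\widetilde T=\lfloor(T-1)/2\rfloor$. For a permutation $\pi$ of
$\{1,\dots,\widetilde T\}$, let $O_\pi$ be the real orthogonal $T\times T$
matrix that moves the Fourier coefficients of a series from $\pm\lambda_j$ to
$\pm\lambda_{\pi(j)}$ and leaves the remaining one or two in place. An
estimator is \emph{unsmoothed} if, for every $\pi$, it is unchanged when
$O_\pi$ is applied to all the series $y_{p\cdot}$ and $x_{p\cdot}$. It may be
nonlinear, combine any number of frequencies and use the labels of the units.
It is only denied the knowledge of which frequencies are neighbours. The
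estimator $\breve\Phi$ is unsmoothed, and so are the conditional variances
generated by both bootstrap schemes of HS.

\begin{theorem}\label{T1}
{\rm(a)} Under Condition C1, $\breve\Phi-\Phi=O_p(T^{-1/2})$.

{\rm(b)} For unsmoothed estimators, $T^{-1/2}$ is a lower bound on
$\mathcal P_2$.
\end{theorem}

\begin{remark}
In the laws used for part {\rm(b)} every unit is Gaussian white noise, and one
group of units lags another by two periods. The bound therefore does not come
from rough spectra or from persistence.
\end{remark}

\subsection{\textbf{Lag window estimator of $\Phi$}}

The estimator $\breve\Phi$ uses the diagonal of the array
$|\J_x(j)^*\J_{\widehat u}(k)|^2$. For $n=1$ this array has rank one. When
$n_*$ is large its entries are nearly uncorrelated, apart from conjugate
symmetry, and those near the diagonal have nearly the right mean. This suggests
\begin{equation}
\widehat\Phi_L=\frac1{nT^2}\sum_{j,k=1}^{T-1}W_L(\lambda_j-\lambda_k)
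|\J_x(j)^*\J_{\widehat u}(k)|^2,
\end{equation}
where $W_L(\lambda)=\sum_h\min\{1,(2-|h|/L)_+\}e^{ih\lambda}$ and $L$ is an
integer with $1\leq L\leq T/4$.

\begin{theorem}\label{T2}
{\rm(a)} Under Condition C1,
\[
\widehat\Phi_L-\Phi=O_p\Big((n_*T)^{-1/2}+\frac{L^{1/2}}T+\sum_{h>L}g_h^2\Big).
\]
In particular, $L=\lceil T^{2/5}\rceil$ gives
$O_p((n_*T)^{-1/2}+T^{-4/5})$.

{\rm(b)} On $\mathcal Q_a$ the choice $L=\lceil T^{2/(4a-1)}\rceil$ gives the
rate
\[
(n_*T)^{-1/2}+T^{-(4a-2)/(4a-1)},
\]
and this rate is a lower bound for all estimators.
\end{theorem}

\begin{remark}
The Driscoll--Kraay estimator with the same lag weights has the same truncation
bias, but its standard deviation is of order $(L/T)^{1/2}$. Its best rate on
$\mathcal Q_a$ is $T^{-(2a-1)/(4a-1)}$, and the second term in {\rm(b)} is the
square of this. Part {\rm(b)} also shows that $T^{-1/2}$ is the minimax rate on
$\mathcal Q_a$ if and only if $n_*$ stays bounded.
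\end{remark}

Both estimators have a time domain form. Let
$\widehat\Gamma_z(h)=T^{-1}\sum_tMz_{t\oplus h}z_t'M$, where $\oplus$ is
addition modulo $T$. Let $w$ be an even function on $\mathbb Z_T$ with
$0\leq w_h\leq w_0=1$, and put $W(\lambda_j)=\sum_hw_he^{ih\lambda_j}$. By
Fourier inversion,
\begin{equation}\label{Sw}
S_w:=\frac1n\sum_{h\in\mathbb Z_T}w_h
\tr\{\widehat\Gamma_x(h)\widehat\Gamma_u(h)'\}
=\frac1{nT^2}\sum_{j,k=0}^{T-1}W(\lambda_j-\lambda_k)|\J_x(j)^*\J_u(k)|^2 .
\end{equation}
The feasible estimators omit the zero frequency and use residuals, and
$\breve\Phi$ corresponds to $w\equiv1$.

\section{\textbf{PREWHITENING SCHEME}}

Under Condition C2 the cross-spectrum of units $p$ and $q$ is
$\Sigma_{pq}d_p\overline{d_q}$. For invertible filters its shape is determined
by the two marginal spectra, and only the number $\Sigma_{pq}$ belongs to the
pair. We now use this to remove the cost of unknown dynamics from the rate.

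Divide $[0,2\pi)$ into $B=\lceil T^{1/2}\rceil$ equal arcs $\mathcal A_b$ with
midpoints $\omega_b$. We identify arrays indexed by $b$ with step functions,
and write $\ave_b$ for $B^{-1}\sum_b$. Let $\mathsf P$ replace a function by
its average on each arc. For $\phi=\sum_h\phi_he^{-ih\lambda}$, let
$\mathcal C\phi=\phi_0/2+\sum_{h>0}\phi_he^{-ih\lambda}$. Both operators are
contractions on $L^2$, and $\operatorname{Re}\mathcal C\phi=\phi/2$ for real
$\phi$. The first two steps are carried out for $z=x$ and for $z=\widehat u$.

\begin{description}
\item[\emph{STEP 1}] Let $\I_z(b)$ be the average of $\J_z(j)\J_z(j)^*$ over
the $m_b$ indices $1\leq j\leq T-1$ with $\lambda_j\in\mathcal A_b$. For each
unit compute the spectral factor
\[
\widehat A_p=\exp(\mathsf P\mathcal C\log\I_{z,pp}),
\qquad\text{so that }|\widehat A_p|^2=\I_{z,pp}.
\]

\item[\emph{STEP 2}] Prewhiten, retain the lags $|h|\leq\ell$, and recolour:
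\[
\widehat\rho_{pq}(h)=\ave_b\frac{e^{ih\omega_b}\,\I_{z,pq}(b)}
{\widehat A_p(b)\overline{\widehat A_q(b)}},\qquad
\widetilde f_{z,pq}(b)=\widehat A_p(b)\overline{\widehat A_q(b)}
\sum_{|h|\leq\ell}\widehat\rho_{pq}(h)e^{-ih\omega_b}.
\]

\item[\emph{STEP 3}] Compute
\begin{equation}\label{dr}
\widetilde\Phi_\ell=\langle\widetilde f_x,\I_{\widehat u}\rangle
+\langle\I_x,\widetilde f_{\widehat u}\rangle
-\langle\widetilde f_x,\widetilde f_{\widehat u}\rangle .
\end{equation}
\end{description}

No $n\times n$ matrix is inverted, so $n$ may be arbitrarily large relative to
$T$. Put $r_{nT}=(nT)^{-1/2}+T^{-1}$, and let $\iota=1$ if the model has time
effects and $\iota=0$ otherwise.

\begin{theorem}\label{T3}
{\rm(a)} For fixed $\ell$, on $\mathcal P_\ell$ we have
$\widetilde\Phi_\ell-\Phi=O_p(r_{nT}+\iota/n)$.

{\rm(b)} For $\ell=\lceil\log^2T\rceil$, on the whole of $\mathcal P$ we have
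$\widetilde\Phi_\ell-\Phi=O_p(r_{nT}\log^8T+\iota/n)$.

{\rm(c)} The rate $r_{nT}$ is a lower bound for all estimators, even on the
subclass of $\mathcal P_0$ in which every $d_p$ equals one.
\end{theorem}

\begin{remark}
Each $\widehat A_p$ has an error of order $T^{-1/4}$, so a bound by the product
of the pilot errors would give at best $T^{-1/2}$. Two facts do better. Since
$x$ and $u$ are independent, only the \emph{biases} of the pilots are
multiplied. Also, $\widetilde f_{pq}$ is odd in the data of each of the two
units, which makes its bias proportional to the dependence between them. The
$n^2$ pairs therefore contribute no more bias than $n$ of them would.
\end{remark}

\begin{corollary}
Let $n\geq T$ and fix $\ell\geq2$. With or without time effects, the minimax
rate for $\Phi$ on $\mathcal P_\ell$ is $T^{-1}$, and the minimax rate among
unsmoothed estimators is $T^{-1/2}$. The $t$-ratio based on
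$\widetilde\Phi_\ell$ equals the infeasible one based on $\Phi$ multiplied by
$1+O_p(T^{-1})$.
\end{corollary}

\begin{proof}
Combine Theorems \ref{T1} and \ref{T3}, noting that
$\Phi\geq K^{-6}\tr(M)/n$ under Condition C2.
\end{proof}

\section{\textbf{FINITE SAMPLE BEHAVIOUR}}

An exact calculation indicates the size of the effect. Let all $x_{pt}$ and
$u_{pt}$ be independent standard normal, let $M=I$ and let $T$ be odd. Consider
the idealized statistic $S_w$ in \eqref{Sw}, which has mean $\Phi=1$. The
entries of $\widehat\Gamma_x(h)$ for $0\leq h<T/2$ are uncorrelated, apart from
the symmetry at lag zero. Their variance is $2/T$ on the diagonal at lag zero
and $1/T$ otherwise. Hence
\[
\Var(S_w)=\frac4{nT}+\frac2{T^2}\Big(\sum_hw_h^2+\frac1n\Big).
\]
The table gives the equivalent degrees of freedom $2/\Var(S_w)$ for $n=100$.

\begin{center}
\begin{tabular}{|l|rrr|}\hline
Weights & $T=17$ & $T=65$ & $T=257$\\ \hline
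$w\equiv1$ (frequency clusters) & 17 & 64 & 252\\
Lag window, $L=\lceil T^{2/5}\rceil$ & 26 & 243 & 2074\\
Lag zero only & 214 & 1829 & 10740\\ \hline
\end{tabular}
\end{center}

The first row never exceeds $T$, however large $n$ is. The last row is the
Beck--Katz estimator, which relies on knowing that the scores are serially
uncorrelated. Theorem \ref{T3} shows that its order of magnitude can be reached
without this knowledge. It does not assert that the constant is the same.

\section{\textbf{CONCLUSIONS}}

Clustering by frequency has the best rate available without smoothing. In a
wide panel that rate is only the square root of the minimax rate. In the
Gaussian model with unit-specific filters, the minimax rate is recovered by
averaging over $\lceil T^{1/2}\rceil$ arcs, whatever the smoothness of the
filters within the class. Smoothing is thus necessary, but the amount of it
need not be tuned.

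The results have limits. Theorem \ref{T3} uses normality and bounded
eigenvalues, which Theorem \ref{T2} does not. With time effects, our bounds on
$\mathcal P_\ell$ match for $n\geq T$ and, by Theorem \ref{T2}, for
$n\leq T^{3/5}$, but not in between. Neither new estimator is guaranteed to be
nonnegative in a finite sample. Finally, the theorems concern the accuracy of
standard errors, and we have not derived expansions for coverage
probabilities.

\bigskip
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}
\begin{center}{\large\textbf{Appendix A: PROOF OF MAIN RESULTS}}\end{center}

Throughout, $C$ denotes constants depending only on $K$ and, where relevant, on
$a$ and $c_0$. The number $\epsilon>0$ is a sufficiently small constant of the
same kind.

The lower bounds use the standard mixture argument, with $\beta$ and the fixed
effects set to zero. Suppose that $\Phi=\Phi_0$ under $P_0$, and that
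$\Phi=\Phi_0+\Delta$ under every component of a mixture $\overline P$. If
\begin{equation}\label{chi}
E_0(d\overline P/dP_0)^2\leq2,
\end{equation}
the total variation distance is at most $1/2$. Any estimator then errs by at
least $\Delta/2$ with probability at least $1/4$, under $P_0$ or under some
component.

We use the following family. Let $m=\lfloor(n-2)/4\rfloor\geq n/9$, and choose
two disjoint groups of $2m+1$ units. Let $V$ be a $(2m+1)\times2m$ matrix with
orthonormal columns orthogonal to $\one$. Let $R$ be the real $2m\times2m$
representation of a Haar distributed $m\times m$ unitary matrix. For a real
$T\times T$ matrix $H$ with $|H|_{\rm op}\leq1/2$, define $P_{R,H}$ as follows.
The arrays $x$ and $u$ are independent and centred Gaussian. Each has identity
covariance, except that the covariance between the first group at date $t$ and
the second at date $s$ is $H_{ts}VRV'$. Let $P_0$ be the law with $H=0$. The
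cross-group blocks are unaffected by $M$. Hence, when $H_{ts}=\theta_{t-s}$,
\begin{equation}\label{gap}
\Phi-\Phi_0=\frac{4m}n\sum_h\theta_h^2\geq\frac49\sum_h\theta_h^2 .
\end{equation}

\subsection*{\textbf{PROOF OF THEOREM \ref{T1}}}

Part (a) follows from Lemmas \ref{L1} and \ref{L2} with $w\equiv1$.

For part (b), let $\mathsf N_{ts}=1(t-s=2)$ and $\gamma^2=\epsilon T^{-1/2}$.
The law $P_{R,\gamma\mathsf N}$ belongs to $\mathcal P_2$. Indeed, take
$d_p(\zeta)=\zeta^2$ in the first group and $d_p=1$ elsewhere, and give
$\Sigma$ the cross-group block $\gamma VRV'$. By \eqref{gap},
$\Delta\geq4\gamma^2/9$.

Applying $O_\pi$ to the data turns $P_{R,H}$ into $P_{R,O_\pi HO_\pi'}$, and
an unsmoothed estimator has the same distribution under both. It is therefore
enough to verify \eqref{chi} for the mixture with
$H=\gamma O_\pi\mathsf NO_\pi'$ and $\pi$ uniform. We apply Lemma \ref{L3},
whose notation we use. For $k\geq2$ we have
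$|\tau_k|\leq T\gamma^{2k}\leq\epsilon^k$.

The variable $\tau_1$ is distributed as
$\gamma^2\tr(\mathsf NO_\pi\mathsf N'O_\pi')$. The matrix $\mathsf N$ differs
from the cyclic shift by two places in two entries, so replacing it by that
shift changes the trace by at most $4$. The cyclic shift is diagonal in the
Fourier basis, with eigenvalues $e^{-2i\lambda_j}$. Thus
\[
|\tau_1|\leq\gamma^2(2|Z|+6),\qquad
Z=\sum_{j=1}^{\widetilde T}\cos2(\lambda_j-\lambda_{\pi(j)}).
\]
Summing a geometric series gives
$0\leq EZ=\widetilde T^{-1}|\sum_{j\leq\widetilde T}e^{2i\lambda_j}|^2\leq1$. A
transposition changes $Z$ by at most $4$. Azuma's inequality, applied to the
martingale that reveals $\pi(1),\pi(2),\dots$ in turn, gives
$\Pr(|Z-EZ|>s)\leq2e^{-s^2/(32T)}$. Since
$\tau_1^2\leq\epsilon^2(2|Z-EZ|+8)^2/T$, the bound in Lemma \ref{L3} tends to
one as $\epsilon\to0$, uniformly in $n$ and $T$. \hfill$\square$

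\subsection*{\textbf{PROOF OF THEOREM \ref{T2}}}

We have $W_L=2F_{2L}-F_L$, where $F_L\geq0$ is the Fej\'er kernel with lag
weights $(1-|h|/L)_+$. Apply Lemma \ref{L2} to the two Fej\'er kernels, and
Lemma \ref{L1} to the weights of $W_L$, which equal one for $|h|\leq L$. This
proves the bound in (a). The stated rates follow because
$\sum_{h>L}g_h^2\leq CL^{-2}$ in general, while $g_h\leq C(1+|h|)^{-a}$ on
$\mathcal Q_a$.

It suffices to prove the lower bound for each term separately. For the first,
let $\Pi$ be a projection with $M\Pi=\Pi$ and rank
$r=\min(\lceil n_*\rceil,n-1)$. With standard Gaussian innovations take
\begin{equation}\label{scale}
x_t=(n/r)^{1/2}\Pi\chi_t,\qquad u_t=(1+\gamma)^{1/2}\Pi\xi_t,
\end{equation}
and compare $\gamma=0$ with $\gamma=\epsilon(rT)^{-1/2}$. Both laws are in
$\mathcal Q_a$, and $\Phi=1+\gamma$. The left side of \eqref{chi} is
$(1-\gamma^2)^{-rT/2}\leq2$.

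For the second term, let $L=\lceil T^{2/(4a-1)}\rceil$ and
$\gamma=\epsilon L^{-a}$, so that $T\gamma^2L^{1/2}\leq\epsilon^2$. Let
$H_{ts}=\theta_{t-s}$, where $\theta_1,\dots,\theta_L$ are independent and
equal $\pm\gamma$ with equal probabilities, and the other $\theta_h$ vanish. By
\eqref{gap}, $\Delta\geq\frac49\epsilon^2L^{1-2a}$, which has the required
order.

We check that $P_{R,H}\in\mathcal Q_a$. Fourier series with the norm
$\sup_h(1+|h|)^a|\phi_h|$ form a Banach algebra, after multiplying the norm by
a constant. The series $\theta=\sum_h\theta_he^{-ih\lambda}$ has norm at most
$C\epsilon$. Hence $\varphi=\exp\{\mathcal C\log(1-|\theta|^2)\}$ is a real
causal filter with $|\varphi|^2+|\theta|^2=1$, and $\varphi-1$ has norm at most
$C\epsilon^2$. Generate the second group as white noise $\xi_t^{(2)}$, and the
first as
\[
\sum_h\theta_hVRV'\xi^{(2)}_{t-h}+\sum_h\varphi_hVV'\xi^{(1)}_{t-h}
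+(I-VV')\xi^{(1)}_t .
\]
This has the stated covariance, and its $k$th coefficient matrix has operator
norm at most $2(1+k)^{-a}$. So C1 holds for every $n_*\leq n$.

In Lemma \ref{L3}, $\tau_1$ is a sum of $L$ independent signs with coefficients
at most $T\gamma^2$. It is therefore sub-Gaussian with variance factor
$\epsilon^4$. Since $|H|^2\leq TL\gamma^2$ and $|H|_{\rm op}\leq L\gamma$, for
$k\geq2$ we have
\[
|\tau_k|\leq TL\gamma^2(L\gamma)^{2k-2}
\leq\epsilon^{2k}L^{1/2-(a-1)(2k-2)}\leq\epsilon^{2k}.
\]
Thus \eqref{chi} holds for small $\epsilon$. \hfill$\square$

\subsection*{\textbf{PROOF OF THEOREM \ref{T3}}}

Put $\bar\ell=1+\ell$. For large $T$ we have $\bar\ell^2\leq T^{1/2}$ in both
(a) and (b). Let $\Xi(x,u)$ be \eqref{dr} computed with $u$ in place of
$\widehat u$. Then $\widetilde\Phi_\ell=\Xi(x,u-\delta x)$, where
$\delta=\widehat\beta-\beta$.

We begin with the mean. By independence,
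\[
E\Xi=\langle E\I_x,E\I_u\rangle
-\langle E\I_x-E\widetilde f_x,\,E\I_u-E\widetilde f_u\rangle .
\]
Since $\mathsf P$ is an orthogonal projection, Lemma \ref{L6}(a) shows that the
first term is
\[
\Phi-\langle f_x-\mathsf Pf_x,f_u-\mathsf Pf_u\rangle+O(T^{-1})
=\Phi+O(T^{-1}).
\]
Lemmas \ref{L6} and \ref{L7} bound the second, and we obtain
\begin{equation}\label{bias}
|E\Xi-\Phi|\leq C(\bar\ell^4/T+e_\ell^2+\iota/n),
\end{equation}
where $e_\ell=0$ in (a) and $e_\ell=o(T^{-1})$ in (b).

Next we bound the gradient of $\Xi$. Each of its three terms has the form
$\langle Y,\widetilde f\rangle$, where $\widetilde f$ is computed from one
array and $Y$ is $\I$ or $\widetilde f$ computed from the other. Let $\nabla_1$
and $\nabla_2$ be the gradients in the arrays behind $Y$ and $\widetilde f$
respectively. Conditioning on the latter array and using Lemma \ref{L5}(a),
\[
E|\nabla_1\langle Y,\widetilde f\rangle|^2
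\leq\frac{C\bar\ell^2}{nT}E\|\widetilde f\|^2 .
\]
The coordinates of the other gradient are
$\langle Y,\partial_i\widetilde f\rangle$. Lemma \ref{L5}(a) and \eqref{poin}
give $\Var\langle Y,N\rangle\leq C\bar\ell^2\|N\|^2/(nT)$ for nonrandom $N$.
Splitting $Y$ into its mean and its centred part,
\[
E|\nabla_2\langle Y,\widetilde f\rangle|^2
\leq E|\nabla_2\langle EY,\widetilde f\rangle|^2
+\frac{C\bar\ell^2}{nT}E\sum_i\|\partial_i\widetilde f\|^2 .
\]
Here $\|EY\|\leq C$ by Lemma \ref{L6}. Both parts of Lemma \ref{L5} now give
\begin{equation}\label{grad}
E|\nabla\Xi|^2\leq\frac{C\bar\ell^4}{nT}\Big(1+\frac nT\Big)
\leq C\bar\ell^4r_{nT}^2 .
\end{equation}
By \eqref{poin}, $\Var(\Xi)$ obeys the same bound.

It remains to account for $\delta$. By Lemma \ref{L2}, for large $A$ the events
$|\delta|\leq\delta_0:=A(nT)^{-1/2}$ and $|x|\leq A(nT)^{1/2}$ have probability
close to one. On them,
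\[
|\Xi(x,u-\delta x)-\Xi(x,u)|\leq
\int_{-\delta_0}^{\delta_0}|x|\,|\nabla_u\Xi(x,u-sx)|\,ds .
\]
The line of integration almost surely avoids the singular set described before
Lemma \ref{L4}. The covariance matrix $\Omega$ of $u$ is at least $K^{-3}I$.
Given $x$ with $|x|\leq A(nT)^{1/2}$, the density of $u-sx$ with respect to the
law of $u$ therefore has second moment
$\exp(s^2x'\Omega^{-1}x)\leq e^{CA^4}$. By the Cauchy--Schwarz inequality, the
expectation of the integral over such $x$ is at most
$2A^2e^{CA^4}(E|\nabla\Xi|^2)^{1/2}$. Together with \eqref{bias} and
\eqref{grad}, this proves (a) and (b).

For (c), the term $(nT)^{-1/2}$ follows from \eqref{scale} with $\Pi=I$ and
$r=n$, in which case $\Phi=(1+\gamma)\tr(M)/n$. For the term $T^{-1}$, take
$H=(\epsilon/T)^{1/2}I$. Then $|\tau_k|\leq\epsilon^k$ in Lemma \ref{L3}, and
\eqref{gap} gives $\Delta\geq4\epsilon/(9T)$. All these laws are independent
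over time. \hfill$\square$

\bigskip
\renewcommand{\theequation}{B.\arabic{equation}}\setcounter{equation}{0}
\renewcommand{\thelemma}{B.\arabic{lemma}}\setcounter{lemma}{0}
\begin{center}{\large\textbf{Appendix B: LEMMAS}}\end{center}

For $w$ as in \eqref{Sw}, put $r_w=(n_*T)^{-1/2}+T^{-1}(\sum_hw_h)^{1/2}$, where
the sum is over $\mathbb Z_T$. The bounds in the first two lemmas do not
involve the dimension of the innovations, so by truncation we may take it to
be finite.

\begin{lemma}\label{L1}
Under Condition C1, $\Var(S_w)\leq Cr_w^2$ and
$|ES_w-\Phi|\leq C/T+\sum_{h\in\mathbb Z}(1-w_h)g_h^2$, with $w$ extended
periodically.
\end{lemma}

\begin{proof}
Write $\widehat\Gamma_x(h)=\sum_{k,k'}C_kY_{kk'}(h)C_{k'}'$, where
$Y_{kk'}(h)=T^{-1}\sum_t\chi_{(t\oplus h)-k}\chi_{t-k'}'$. Define $Z_{ll'}(h)$
from $\xi$ in the same way. For nonrandom matrices $N_h$, the sum
$\sum_h\tr\{N_h'Y_{kk'}(h)\}$ is a quadratic form in independent variables
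whose matrix has squared Frobenius norm $T^{-1}\sum_h|N_h|^2$. Hence the array
$Y=(Y_{kk'}(h))_{h\in\mathbb Z_T}$ has covariance operator at most $C/T$, and so
does $Z=(Z_{ll'}(h))_h$. Also $EY_{kk'}(h)=\pi_{k-k'}(h)I$, where
$\pi_r(h)=(1-|r|/T)_+1(h\equiv r\bmod T)$.

Fix $k,k',l,l'$ and put $G=D_l'C_k$, $\widetilde G=D_{l'}'C_{k'}$ and
$\bar c=c_kc_{k'}c_lc_{l'}$. The corresponding term of $S_w$ is the Euclidean
inner product of $Z$ with $\mathcal GY=(n^{-1}w_hGY(h)\widetilde G')_h$. Since
$Y$ and $Z$ are independent, its variance is at most
\[
\frac CT\big(|\mathcal GEY|^2+|\mathcal G'EZ|^2\big)+\frac C{T^2}|\mathcal G|^2 .
\]
Now $|\mathcal GEY|\leq n^{-1}|G|_{\rm op}|\widetilde G|\leq\bar cn_*^{-1/2}$,
and the same holds for $\mathcal G'EZ$. Moreover
$|\mathcal G|^2=n^{-2}|G|^2|\widetilde G|^2\sum_hw_h^2\leq\bar c^2\sum_hw_h$.
Summing the standard deviations over $k,k',l,l'$ proves the first claim.

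Let $r=k-k'$ and $r'=l-l'$. The term has mean
$n^{-1}\tr(G\widetilde G')\sum_hw_h\pi_r(h)\pi_{r'}(h)$, and its counterpart in
$\Phi$ is $n^{-1}\tr(G\widetilde G')1(r=r')$. Their difference is at most
\[
\bar c\,\{(|r|+|r'|)/T+1(r=r')(1-w_r)\},
\]
because $r\neq r'$ and $r\equiv r'$ imply $|r|+|r'|\geq T$. Summation proves the
second claim.
\end{proof}

\begin{lemma}\label{L2}
Under Condition C1, $\widehat\beta-\beta=O_p((nT)^{-1/2})$. Suppose that
$W(\lambda_j)\geq0$ for all $j$, and let
\[
Q(z)=\frac1{nT^2}\sum_{j,k=1}^{T-1}W(\lambda_j-\lambda_k)|\J_x(j)^*\J_z(k)|^2 .
\]
Then $Q(\widehat u)-S_w=O_p(r_w)$.
\end{lemma}

\begin{proof}
Expanding in the coefficient matrices and using Minkowski's inequality gives
\[
E|\J_x(j)^*\J_u(k)|^2\leq Cn,\qquad E|\J_x(0)|^2\leq Cn,\qquad
E\Big(\sum_tx_t'Mu_t\Big)^2\leq CnT .
\]
The numerator of $\delta=\widehat\beta-\beta$ is
$\sum_tx_t'Mu_t-\J_x(0)'\J_u(0)=O_p((nT)^{1/2})$. Its denominator is
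$T\tr\widehat\Gamma_x(0)-|\J_x(0)|^2$. The covariance bound in the proof of
Lemma \ref{L1} gives $\Var\{\tr\widehat\Gamma_x(0)\}\leq Cn^2/T$, so C1(iii)
yields the first claim.

Since $\sum_kW(\lambda_k)=T$, the terms of \eqref{Sw} with $j=0$ or $k=0$ have
total expectation at most $C/T$. They are nonnegative, so
$Q(u)=S_w+O_p(T^{-1})=O_p(1)$. The proof of Lemma \ref{L1} also gives
$E|\widehat\Gamma_x(h)-E\widehat\Gamma_x(h)|^2\leq Cn^2/T$ and
$\sum_h|E\widehat\Gamma_x(h)|\leq Cnn_*^{-1/2}$. Therefore
\[
EQ(x)\leq\frac1n\sum_hw_hE|\widehat\Gamma_x(h)|^2\leq CnTr_w^2 .
\]
Finally $Q^{1/2}$ is a seminorm, so that
$|Q(\widehat u)^{1/2}-Q(u)^{1/2}|\leq|\delta|Q(x)^{1/2}=O_p(r_w)$.
\end{proof}

\begin{lemma}\label{L3}
Let $H$ be random and independent of $R$, with $|H|_{\rm op}\leq1/2$, and let
$\overline P=EP_{R,H}$. For independent copies $H_1,H_2$ put
$\tau_k=\tr\{(H_1H_2')^k\}$. Then, for every $m\geq1$,
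\[
E_0(d\overline P/dP_0)^2\leq E\exp\Big(4\sum_{k\geq1}\tau_k^2/k\Big).
\]
\end{lemma}

\begin{proof}
If $|\Delta_i|_{\rm op}<1$, the product of the likelihood ratios of
$\mathcal N(0,I+\Delta_1)$ and $\mathcal N(0,I+\Delta_2)$ has expectation
$\det(I-\Delta_1\Delta_2)^{-1/2}$ under $\mathcal N(0,I)$. In our case
$I-\Delta_1\Delta_2$ has two nontrivial diagonal blocks with equal
determinants, and there are two independent arrays. The left side therefore
equals
\[
E\det(I-R_1R_2'\otimes H_1H_2')^{-2}
=E\exp\Big\{\sum_{k\geq1}\frac{2\tau_k}k(\tr U^k+\tr U^{-k})\Big\},
\]
where $U$ is an $m\times m$ Haar unitary matrix independent of $H_1,H_2$.

We use the following classical facts, see Grenander and Szeg\H{o} (1958,
Chapter 5) and Simon (2005, Chapter 6). Let
$\phi(\lambda)=\sum_{k\geq1}\phi_k(e^{ik\lambda}+e^{-ik\lambda})$ have real,
geometrically decaying coefficients. By the Heine--Szeg\H{o} identity,
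$E\exp\{\sum_k\phi_k(\tr U^k+\tr U^{-k})\}$ is the $m\times m$ Toeplitz
determinant of $e^\phi$. These determinants are nondecreasing in $m$, since
their successive ratios are prediction error variances and so are at least
$\exp\{(2\pi)^{-1}\int\phi\}=1$. By the strong Szeg\H{o} theorem their limit is
$\exp(\sum_kk\phi_k^2)$. Now condition on $H_1,H_2$ and take
$\phi_k=2\tau_k/k$.
\end{proof}

In the remaining lemmas Condition C2 holds and $T$ is large. The array $z$ is
$Mx$ or $Mu$, with rows $z_p\in\mathbb R^T$, and we drop the subscript $z$. We
have $C^{-1}\leq f_{pp}\leq C$ and
$\sum_h(1+|h|)|\Gamma(h)|_{\rm op}\leq C$. Hence the numbers
$s_{pq}=\sum_h(1+|h|)|\Gamma_{pq}(h)|$ satisfy
\begin{equation}\label{spq}
s_{pq}\leq C,\qquad\sum_{p,q}s_{pq}^2\leq Cn .
\end{equation}
We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable.

We use two Gaussian inequalities. Since the covariance matrix of $z$ is at most
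$CI$, the Poincar\'e inequality in $L^r$ (Pisier, 1986, Theorem 2.2) gives
\begin{equation}\label{poin}
\|F-EF\|_r\leq C\,\big\||\nabla F|\big\|_r,\qquad r=2,4 .
\end{equation}
Gradients are taken in $z$ regarded as an unconstrained array. Gradients in
$x$ or $u$ are projections of these, and so are no larger. Our statistics are
smooth outside the set where some $\I_{pp}(b)$ vanishes. This set is a finite
union of subspaces of codimension at least two, so \eqref{poin} applies to
them.

Secondly, the maximal correlation of two jointly Gaussian vectors is their
largest canonical correlation (Kolmogorov and Rozanov, 1960). For $z_p$ and
$z_q$ this is at most $Cs_{pq}$. Hence, for odd vector-valued functions $F$ and
$G$,
\begin{equation}\label{geb}
|E\,G(z_q)^*F(z_p)|\leq Cs_{pq}\|F(z_p)\|_2\|G(z_q)\|_2 .
\end{equation}

Let $v_p(b)$ be the vector with entries $m_b^{-1/2}\J_p(j)$, where $j$ runs over
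the indices used in Step 1. Put
\[
\Lambda_p=\max_b\{|v_p(b)|+|v_p(b)|^{-1}\},\qquad
\varpi_p(b,b')=\frac{\widehat A_p(b)}{\widehat A_p(b')},\qquad
\psi_p(b,b')=\varpi_p(b,b')v_p(b').
\]
Then $|\widehat A_p|=|v_p|$. The functions $\widehat A_p$ and $\varpi_p$ are
even in $z_p$, whereas $v_p$ and $\psi_p$ are odd. With
$\mathcal D(\lambda)=\sum_{|h|\leq\ell}e^{-ih\lambda}$,
\begin{equation}\label{rep}
\I_{pq}(b)=v_q(b)^*v_p(b),\qquad
\widetilde f_{pq}(b)=\ave_{b'}\mathcal D(\omega_b-\omega_{b'})\,
\psi_q(b,b')^*\psi_p(b,b').
\end{equation}

\begin{lemma}\label{L4}
For each fixed $r$, $E\Lambda_p^r$ is uniformly bounded for large $T$. The
differentials with respect to $z_p$ satisfy
\begin{gather*}
\ave_b|dv_p(b)|^2\leq\frac{C|dz_p|^2}T,\qquad
\ave_b|d\log\widehat A_p(b)|^2\leq\frac{C\Lambda_p^2|dz_p|^2}T,\\
\ave_{b,b'}|d\psi_p(b,b')|^2\leq\frac{C\Lambda_p^4|dz_p|^2}T .
\end{gather*}
In particular $|\nabla\log\widehat A_p(b)|\leq C\Lambda_pT^{-1/4}$. Each of
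$\I_{pp}(b)$, $\log\widehat A_p(b)$ and $\varpi_p(b,b')$ is within $CT^{-1/4}$
of its mean in $L^4$.
\end{lemma}

\begin{proof}
We have $|m_b-T/B|\leq2$. Also $m_b|v_p(b)|^2$ is a quadratic form in $z_p$ with
eigenvalues in $\{0,\frac12,1\}$ and rank $\nu\in[m_b,2m_b]$. Thus $|v_p(b)|^2$
lies stochastically between two constant multiples of $\chi^2_\nu/\nu$. The
latter variable and its reciprocal are bounded in $L^s$ for
$s=\lfloor\min_bm_b/4\rfloor$. Hence $\|\Lambda_p^2\|_s\leq CB^{1/s}\leq C$, and
$s\to\infty$.

The first differential bound is Parseval's identity. The second follows because
$|d\log\I_{pp}(b)|\leq2\Lambda_p|dv_p(b)|$ and $\mathsf P\mathcal C$ is a
contraction. For the third use $|\psi_p|\leq\Lambda_p$,
$|\varpi_p|\leq\Lambda_p^2$ and
\[
d\psi_p=\psi_p\{d\log\widehat A_p(b)-d\log\widehat A_p(b')\}
+\varpi_p\,dv_p(b').
\]
A single term of an average over $b$ is at most $B$ times the average. This and
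\eqref{poin} give the last claims.
\end{proof}

\begin{lemma}\label{L5}
{\rm(a)} For a nonrandom Hermitian step function $N$, and for $Y=\I$ or
$Y=\widetilde f$,
\[
E|\nabla\langle N,Y\rangle|^2\leq C\bar\ell^2\|N\|^2/(nT).
\]
{\rm(b)} With $\partial_i$ running over the coordinates of $z$,
\[
E\|\widetilde f\|^2+E\sum_i\|\partial_i\widetilde f\|^2
\leq C\bar\ell^2(1+n/T).
\]
\end{lemma}

\begin{proof}
For (a) take $Y=\widetilde f$, and put
$\Psi_p(b,b')=\sum_qN_{pq}(b)\psi_q(b,b')$. By \eqref{rep}, the differential of
$\langle N,\widetilde f\rangle$ in $z_p$ is
$2n^{-1}\operatorname{Re}\ave_{b,b'}\mathcal D(\omega_b-\omega_{b'})
\Psi_p^*d\psi_p$. By Lemma \ref{L4},
\[
|\nabla_p\langle N,\widetilde f\rangle|^2\leq
\frac{C\bar\ell^2\Lambda_p^4}{n^2T}\ave_{b,b'}|\Psi_p(b,b')|^2 .
\]
The $j$th coordinate of $\psi_q(b,b')$ depends on $z_q$ alone. Its gradient has
norm at most $Cm_{b'}^{-1/2}\Lambda_q^3(1+|\J_q(j)|)$. As $\Psi_p$ has mean
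zero, \eqref{poin} shows that each of its coordinates has squared $L^4$ norm at
most $Cm_{b'}^{-1}\sum_q|N_{pq}(b)|^2$. Summing over the $m_{b'}$ coordinates,
\[
\big\||\Psi_p(b,b')|^2\big\|_2\leq C\sum_q|N_{pq}(b)|^2 .
\]
Now take expectations, apply the Cauchy--Schwarz inequality and sum over $p$.
For $Y=\I$, repeat the argument with $v_p(b)$ in place of $\psi_p(b,b')$ and
$1$ in place of $\mathcal D$.

For (b), the vectors $\phi_p(b)=v_p(b)/\widehat A_p(b)$ have length one and are
odd in $z_p$, and
$\widehat\rho_{pq}(h)=\ave_be^{ih\omega_b}\phi_q(b)^*\phi_p(b)$. By
\eqref{geb}, $|E\widehat\rho_{pq}(h)|\leq Cs_{pq}$. By Lemma \ref{L4},
$|\nabla\widehat\rho_{pq}(h)|\leq C(\Lambda_p+\Lambda_q)T^{-1/2}$. So
\eqref{poin} gives $\|\widehat\rho_{pq}(h)\|_4\leq C(s_{pq}+T^{-1/2})$. The
formula in Step 2, the product rule and H\"older's inequality then give
\[
E|\widetilde f_{pq}(b)|^2+E|\nabla\widetilde f_{pq}(b)|^2
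\leq C\bar\ell^2(s_{pq}^2+T^{-1}).
\]
Sum over $p,q$, divide by $n$ and use \eqref{spq}.
\end{proof}

Let $A_p=\exp(\mathcal C\log f_{pp})$ and
$\rho_{pq}=f_{pq}/(A_p\overline{A_q})$. Let $f^{(\ell)}_{pq}$ be
$A_p\overline{A_q}$ times the Fourier partial sum of $\rho_{pq}$ over
$|h|\leq\ell$. Note that $\|f^{(\ell)}\|\leq C\|f\|\leq C$.

\begin{lemma}\label{L6}
{\rm(a)} $\|E\I-\mathsf Pf\|\leq C/T$ and $\|f-\mathsf Pf\|\leq CT^{-1/2}$.

{\rm(b)} $\|E\widetilde f-f^{(\ell)}\|\leq C\bar\ell^2T^{-1/2}$.
\end{lemma}

\begin{proof}
We have $|E\J_p(j)\overline{\J_q(j)}-f_{pq}(\lambda_j)|\leq s_{pq}/T$, and
$f_{pq}$ is Lipschitz with constant $s_{pq}$. The uniform distribution on an
arc and the uniform distribution on its $m_b$ Fourier frequencies have quantile
functions within $C/T$ of each other. Hence
$|E\I_{pq}-\mathsf Pf_{pq}|\leq Cs_{pq}/T$ and
$|f_{pq}-\mathsf Pf_{pq}|\leq Cs_{pq}T^{-1/2}$. Part (a) follows from
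\eqref{spq}.

For (b), fix $b,b'$ and put $\widetilde\varpi_p=\varpi_p-E\varpi_p$. We first
show that
\begin{equation}\label{fact}
\big|E\{\varpi_p\overline{\varpi_q}\,\I_{pq}(b')\}
-E\varpi_p\,E\overline{\varpi_q}\,E\I_{pq}(b')\big|\leq Cs_{pq}T^{-1/2}.
\end{equation}
On expanding, the term with two centred factors is
$E(\widetilde\varpi_qv_q)^*(\widetilde\varpi_pv_p)$. It obeys the bound by
\eqref{geb}, because $\widetilde\varpi_pv_p$ is odd and has $L^2$ norm at most
$CT^{-1/4}$. For the term with only $\widetilde\varpi_q$, note that
$E(z_p\mid z_q)=Gz_q$ with $|G|_{\rm op}\leq Cs_{pq}$. Thus
$E\{\I_{pq}(b')\mid z_q\}$ is a quadratic form in $z_q$ whose matrix has
Frobenius norm at most $Cs_{pq}m_{b'}^{-1/2}$. Its standard deviation is at most
$Cs_{pq}T^{-1/4}$, so its covariance with $\widetilde\varpi_q$ is at most
$Cs_{pq}T^{-1/2}$. The term with only $\widetilde\varpi_p$ is symmetric, and
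\eqref{fact} follows.

Next we evaluate $E\varpi_p$. Expand the logarithm and the exponential to second
order about the means of their arguments. The remainders are bounded by a power
of $\Lambda_p$ times a squared deviation. By Lemma \ref{L4}, uniformly,
\begin{align*}
E\log\I_{pp}(b)&=\log f_{pp}(\lambda)+O(T^{-1/2}),\qquad\lambda\in\mathcal A_b,\\
E\varpi_p(b,b')&=\exp\{E\log\widehat A_p(b)-E\log\widehat A_p(b')\}+O(T^{-1/2}).
\end{align*}
The derivative of $\log A_p=\mathcal C\log f_{pp}$ is bounded in
$L^2(d\lambda)$, so $\log A_p$ is within $C/B$ of $\mathsf P\log A_p$ in that
norm. By the first display, $E\log\widehat A_p$ is then within $CT^{-1/2}$ of
$\log A_p$ in $L^2(d\lambda)$. Both have bounded real parts. By the second
display, $E\varpi_p$ is therefore within $CT^{-1/2}$ of
$A_p(\lambda)/A_p(\lambda')$ in $L^2(d\lambda\,d\lambda')$, and both of these
functions are bounded.

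Finally,
\[
f^{(\ell)}_{pq}(\lambda)=\frac1{2\pi}\int_0^{2\pi}\mathcal D(\lambda-\lambda')
\frac{A_p(\lambda)\overline{A_q(\lambda)}}
{A_p(\lambda')\overline{A_q(\lambda')}}f_{pq}(\lambda')\,d\lambda' .
\]
Compare this with the expectation of \eqref{rep}, using \eqref{fact} and
replacing one factor at a time. Since $|\mathcal D|\leq C\bar\ell$ and
$|\mathcal D'|\leq C\bar\ell^2$, the $L^2(d\lambda)$ distance between
$E\widetilde f_{pq}$ and $f_{pq}^{(\ell)}$ is at most
$C\bar\ell^2s_{pq}T^{-1/2}$. Now apply \eqref{spq}.
\end{proof}

\begin{lemma}\label{L7}
We have $\|f-f^{(\ell)}\|\leq C(e_\ell+\iota n^{-1/2})$, where $e_\ell=0$ on
$\mathcal P_\ell$ and $e_\ell=e^{-\kappa\ell}$ on $\mathcal P$, for some
$\kappa>0$ depending only on $K$.
\end{lemma}

\begin{proof}
Suppose first that $M=I$. On the closed unit disc $|d_p'|\leq K$. So the zeros
of $d_p$ in the disc have modulus at most $1-K^{-2}$, and by the argument
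principle there are at most $K^2$ of them. At $\zeta=e^{-i\lambda}$ the
inner--outer factorization reads $\Sigma_{pp}^{1/2}d_p=\Theta_pA_p$, where
$\Theta_p$ is a finite Blaschke product with these zeros. Consequently
\[
\rho_{pq}=\Sigma_{pq}(\Sigma_{pp}\Sigma_{qq})^{-1/2}\,\Theta_p/\Theta_q .
\]
On $\mathcal P_\ell$ the ratio $\Theta_p/\Theta_q$ is $\pm\zeta^h$ with
$|h|\leq\ell$, and so $f=f^{(\ell)}$. On $\mathcal P$ it is analytic and bounded
by $C$ on an annulus around the unit circle that depends only on $K$. Its
Fourier coefficients therefore decay geometrically, and the claim follows from
$\sum_q\Sigma_{pq}^2\leq K^2$.

With time effects, mark by a superscript $o$ the quantities just considered.
The matrix $\Delta=f-f^o=Mf^oM-f^o$ has rank at most two and bounded operator
norm, so $|\Delta(\lambda)|\leq C$. Since $\mathcal C$ is a contraction and the
marginal spectra are bounded above and below,
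$\int|A_p-A_p^o|^2\leq C\int|\Delta_{pp}|^2$. Moreover
\[
|\rho_{pq}-\rho_{pq}^o|\leq C|\Delta_{pq}|
+C|\Sigma_{pq}|\,(|A_p-A_p^o|+|A_q-A_q^o|).
\]
Hence $\sum_{p,q}\int|\rho_{pq}-\rho_{pq}^o|^2\leq C$, which adds at most
$Cn^{-1/2}$ to the bound.
\end{proof}

\end{document}
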